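# SHARP POINTWISE ADAPTATION FOR EVERY KERNEL AND EVERY HÖLDER SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G07; Secondary 62G20.

*Key words and phrases.* Pointwise adaptation, exact constant, bandwidth selection, Hölder classes, optimal recovery.

**Abstract.** We estimate a function at a point in Gaussian white noise and remove the restrictions from both optimality theorems of Lepski and Spokoiny (1997).

First, let the kernel be any compactly supported square integrable function with unit integral. We construct one bandwidth selector which attains, for every shape of the bias, the best adaptive constant available to any estimator. We also determine when this constant equals that of Lepski and Spokoiny.

Second, we find the exact adaptive constant on the Hölder classes $\Sigma(\beta,L)$ for an arbitrary range of $\beta$. Lepski and Spokoiny treated $\beta\le2$ and conjectured that their formula persists for wider ranges. We prove that it holds at every $\beta$ which is not an even integer, but that the conjecture is false. Once smoothness above 2 is admitted, the constant at $\beta=2$ exceeds the conjectured one by more than 4%. Our formula is uniform in $\beta$ and includes the transition, which takes place in a layer of width $1/\ln(1/\varepsilon)$.

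## 1. Introduction

A function from the Hölder class $\Sigma(\beta,L)$, observed in white noise of level $\varepsilon$, can be estimated at a point with accuracy $\varepsilon^{2\beta/(2\beta+1)}$. Lepski (1990) showed that for unknown $\beta$ one has to replace $\varepsilon$ by $\varepsilon\sqrt{\ln1/\varepsilon}$; see also Brown and Low (1996). The logarithm makes the stochastic error small relative to the total error, and exact constants become accessible.

Lepski and Spokoiny (1997), cited below as [LS], found such constants in two settings. We use the numbering of their October 1994 preprint.

In the first setting a kernel is given. They proved that a data-driven bandwidth is asymptotically optimal among all estimators. Their result requires shape conditions on the kernel, and it concerns one particular ratio between bias and noise.

In the second setting the function belongs to $\Sigma(\beta,L)$ with unknown parameters and $\beta\le\beta^*\le2$. The constant is then the value of an optimal recovery problem. In Section 4.4 of [LS] it is conjectured that the same results hold for $\beta^*>2$ if the lower derivatives are bounded.

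Exact constants were later obtained for Sobolev classes by Tsybakov (1998) and Butucea (2001). The work closest to ours is Klemelä and Tsybakov (2001). Under assumptions on the scale of classes, they reduce sharp adaptation for linear functionals to optimal recovery on each single class. Cai and Low (2005) described adaptation over convex classes, up to constant factors, by a between-class modulus of continuity. Shihab and Habib (2026) recently used the accuracy of [LS] to study the worst-case price of adaptation. To our knowledge the conjecture has remained open.

Pointwise oracle inequalities for general families of estimators appear in Golubev and Levit (2004), Goldenshluger and Lepski (2008), Laurent, Ludeña and Prieur (2008), and Spokoiny and Vial (2009). We know of no result that gives the optimal constant for an arbitrary given kernel.

We solve both problems. For a given kernel, all shape conditions can be dropped, and one selector is optimal for all shapes of the bias at once. On the Hölder scale, optimal recovery on a single class gives the right constant except possibly at, or just below, the even integers. At $\beta=2$ it gives the wrong one. The reason is that every class with $\beta>2$ contains the parabolas, and within $\Sigma(2,L)$ one can hide a higher bump on a parabola than on a straight line.

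Several of our tools are known. Comparison of estimators across scales is due to Lepski, and its formulation through intervals to Goldenshluger and Nemirovski (1997). Auxiliary estimators with non-adaptive bandwidths are used by Klemelä and Tsybakov (2001). The duality between kernels and extremal functions is standard in optimal recovery, see Donoho (1994). The lower bounds use the two-point argument of [LS], and the modified extremal problem below is a between-class modulus in the sense of Cai and Low.

Section 2 treats bandwidth selection and Section 3 the Hölder scale. Section 4 gives two consequences and the remaining questions. The results of Section 2 are proved in Section 5.

## 2. Optimal Bandwidth Selection for an Arbitrary Kernel

### 2.1. Model

We observe
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],$$
and estimate $\theta=f(t_0)$, where $t_0\in(0,1)$. The function $f$ is square integrable and defined at every point. As in [LS], no continuity is assumed in this section.

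Fix $p\ge1$. We write $\|\cdot\|$ for the $L_2$ norm of a function, $\|Y\|_p=(E_f|Y|^p)^{1/p}$ for a random variable, and
$$\mathcal R(T,f)=\|T-f(t_0)\|_p .$$
Limits are taken as $\varepsilon\to0$. The letter $\zeta$ denotes a standard normal variable. A shift of the integration variable gives
$$\|(|\zeta|-x)_+\|_p\le\|\zeta\|_p\,e^{-x^2/(2p)},\qquad x\ge0. \tag{2.1}$$

### 2.2. Kernel and bandwidths

We assume only that $K\in L_2$ vanishes outside some interval $[-a_K,a_K]$ and that $\int K=1$. Put $K_h(u)=h^{-1}K(u/h)$ and
$$\tilde f_h=\int K_h(t-t_0)\,dX(t),\qquad \sigma(h)=\frac{\varepsilon\|K\|}{\sqrt h},\qquad \Delta_f(h)=\sup_{0<\eta\le h}|E_f\tilde f_\eta-\theta| .$$

The bandwidth is selected from a given range $[h_\varepsilon,h^*_\varepsilon]$, where $h_\varepsilon>0$ and $t_0\pm a_Kh_\varepsilon^*\in[0,1]$. Let $D_\varepsilon\to\infty$ be arbitrary and set
$$d(h)=\max\Big\{D_\varepsilon,\sqrt{p\ln(h^*_\varepsilon/h)}\Big\},\qquad \psi(h)=d(h)\sigma(h).$$
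The choice $D_\varepsilon^2=p\ln(h_\varepsilon^*/h_\varepsilon)$ gives the normalization of Theorem 2.1 of [LS]. A slowly growing $D_\varepsilon$ gives that of their Theorem 2.3, except near $h_\varepsilon^*$.

### 2.3. The ideal accuracy

A *mixture* is a finitely supported signed measure $\mu$ on $(0,\infty)$ with total mass 1. Put $K_\mu=\int K_\eta\,\mu(d\eta)$. Let $\mathcal M_N$ be the set of mixtures with at most $N$ atoms, all in $[1/N,1]$, and with total variation at most $N$. Define
$$R_N(f)=\max\left\{\Delta_f(h_\varepsilon),\ \inf_{h_\varepsilon\le h\le h_\varepsilon^*}\ \inf_{\mu\in\mathcal M_N}\Big(\int\Delta_f(h\eta)\,|\mu|(d\eta)+\psi(h)\frac{\|K_\mu\|}{\|K\|}\Big)\right\}.$$
This quantity is nonincreasing in $N$, and $R_1(f)=\inf_h\{\Delta_f(h)+\psi(h)\}$.

A *profile* is a nondecreasing function $b:(0,\infty)\to[0,\infty]$ which is not identically infinite. It defines a class and a number:
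$$\mathcal F(h,b)=\{f:\ \Delta_f(\eta)\le\psi(h)\,b(\eta/h)\ \text{ for all }\eta\le h^*_\varepsilon\},$$
$$\omega(b)=\inf_\mu\Big\{\int b\,d|\mu|+\frac{\|K_\mu\|}{\|K\|}\Big\}.$$
The infimum is over all mixtures. Note that $b(0+)\le\omega(b)<\infty$.

### 2.4. Main results

**Theorem 2.1.** *There is a data-driven bandwidth $\hat h\in[h_\varepsilon,h_\varepsilon^*]$ such that, for every fixed $N$ and all $f$,*
$$\mathcal R(\tilde f_{\hat h},f)\le(1+o(1))\,R_N(f),$$
*where $o(1)$ does not depend on $f$.*

In particular $\mathcal R(\tilde f_{\hat h},0)\le(1+o(1))\psi(h_\varepsilon^*)$. No estimator with this order of risk at zero does better for any profile.

**Theorem 2.2.** *Let $b$ be a profile, and let $h=h(\varepsilon)\ge h_\varepsilon$ satisfy $p\ln(h_\varepsilon^*/h)\ge D_\varepsilon^2$.*

(i) *If $h/h_\varepsilon\to\infty$, or if $b(1)\le\omega(b)$, then*
$$\sup_{f\in\mathcal F(h,b)}\mathcal R(\tilde f_{\hat h},f)\le(\omega(b)+o(1))\,\psi(h).$$

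(ii) *Any estimator $T_\varepsilon$ with $\mathcal R(T_\varepsilon,0)=O(\psi(h^*_\varepsilon))$ satisfies*
$$\sup_{f\in\mathcal F(h,b)}\mathcal R(T_\varepsilon,f)\ge(\omega(b)-o(1))\,\psi(h).$$

The problem of [LS] corresponds to the flat profile $b_c$, equal to $c$ on $(0,1]$ and infinite beyond.

**Corollary 2.1.** *Let $D^2_\varepsilon=p\ln(h^*_\varepsilon/h_\varepsilon)\to\infty$ and $c>0$. Put $h_f=\sup\{h\le h_\varepsilon^*:\Delta_f(h)\le c\psi(h)\}$. Then*
$$\lim_{\varepsilon\to0}\ \inf_T\ \sup_{f:\,h_f\ge h_\varepsilon}\frac{\mathcal R(T,f)}{\psi(h_f)}=\omega(b_c),$$
*and $\tilde f_{\hat h}$ attains the limit for every $c$. Moreover $\omega(b_c)\le1+c$, with equality if and only if*
$$1\le\|K\|^{-2}\int K(u)K(\eta u)\,du\le1+2c\qquad\text{for all }\eta\in(0,1]. \tag{2.2}$$

*Remark 2.1.* Theorems 2.1 and 2.2 of [LS] give the value $1+c$ for the single choice $c=K(0)/\|K\|^2-1$, under their conditions (K1)–(K7). The left inequality in (2.2) is their (K7), and the right one is used implicitly in their lower bound. Thus their upper bound holds with no shape conditions, and it can be strictly improved exactly when (2.2) fails.

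*Remark 2.2.* Mixtures matter for ordinary kernels too. Let $K=\frac12\mathbf 1_{[-1,1]}$ and $b(\eta)=\eta$, the profile of a Lipschitz function. The best single bandwidth gives $\min_\eta(\eta+\eta^{-1/2})=(27/4)^{1/3}$. Discretizing the measure $2a^{-2}\eta\,d\eta$ on $(0,a]$, with $a^3=3/4$, gives $\omega(b)\le6^{1/3}$.

### 2.5. Bandwidth selector

Both procedures in this paper use *successive projection*. Given $x_0\in\mathbb R$ and nonempty closed intervals $I_1,\dots,I_J$, let $x_j$ be the point of $I_j$ nearest to $x_{j-1}$.

**Lemma 2.1.** *For every $\theta$ and $0\le i\le J$,*
$$|x_J-\theta|\le\max\Big\{|x_i-\theta|,\ \max_{j>i}\operatorname{dist}(\theta,I_j)\Big\}.$$

*Proof.* The point $x_j$ lies between $x_{j-1}$ and any point of $I_j$, in particular the one nearest to $\theta$. Hence $|x_j-\theta|\le\max\{|x_{j-1}-\theta|,\operatorname{dist}(\theta,I_j)\}$. □

Fix $N$ and $\delta\in(0,1)$. By the Cauchy–Schwarz inequality, $\|K_\mu\|\ge(2a_K)^{-1/2}$ for every mixture on $(0,1]$.

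Given $\mu\in\mathcal M_N$, round its atoms down to a fine grid starting at $1/N$. Round its weights towards zero to multiples of a small number, and divide them by their sum. The resulting mixtures $\mu'$ form a finite set $\mathcal N$. Since $\eta\mapsto K_\eta$ is continuous in $L_2$, a fine enough rounding ensures that $\mu'$ has total variation at most $2N$ and that
$$\|K_{\mu'}\|\le(1+\delta)\|K_\mu\|,\qquad\int b\,d|\mu'|\le(1+\delta)\int b\,d|\mu|\quad\text{for all profiles }b. \tag{2.3}$$

Let $\mathcal H=\{h_\varepsilon(1+\delta)^m:m\ge0\}\cap[h_\varepsilon,h_\varepsilon^*]$. List the pairs $(h_j,\mu_j)\in\mathcal H\times\mathcal N$ so that $h_j$ is nonincreasing, and put
$$T_j=\int\tilde f_{h_j\eta}\,\mu_j(d\eta),\qquad U_j=\tilde f_{h_j/N},\qquad w_j=\psi(h_j)\frac{\|K_{\mu_j}\|}{\|K\|}.$$
Let $I_j$ be the smallest interval containing $U_j$ and the two points $T_j\pm(1+2\delta)w_j$. Compute $x_J$ by successive projection from $x_0=0$.

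Finally, fix an enumerated countable dense set $\mathcal S\subset[h_\varepsilon,h_\varepsilon^*]$. Let $\hat h$ be the first $h\in\mathcal S$ with
$$|\tilde f_h-x_J|\le\inf_{\eta\in\mathcal S}|\tilde f_\eta-x_J|+\sigma(h^*_\varepsilon). \tag{2.4}$$
In Theorem 2.1 we let $N\to\infty$ and $\delta\to0$ slowly.

## 3. Estimation under Hölder Constraints of Any Order

For an integer $k\ge1$, a positive $\beta\in[k-1,k]$ and a continuous function $g$, put
$$[g]_{k,\beta}=\operatorname*{ess\,sup}_{s\ne t}\frac{|g^{(k-1)}(t)-g^{(k-1)}(s)|}{|t-s|^{\beta-k+1}},$$
where the derivative is a weak one. The case $\beta=k-1$ is auxiliary.

The class $\Sigma(\beta,L)$ consists of the functions on $[0,1]$ with $[f]_{\lceil\beta\rceil,\beta}\le L$. Continuing $f^{(k-1)}$ by constants extends $f$ to the line with the same seminorm, so these are the classes of [LS]. For $0<M\le\infty$, let $\Sigma_M(\beta,L)$ be the subclass on which $\sup|f^{(l)}|\le M$ for all integers $0\le l<\beta$.

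Two extremal problems on the line enter the answer:
$$v_k(\beta)=\sup\{g(0):\ \|g\|\le1,\ [g]_{k,\beta}\le1\},$$
$$V_k(\rho)=\sup\{g(0):\ \|g\|\le1,\ |g^{(k)}-a|\le1\text{ a.e. for some constant }|a|\le\rho\},\qquad0\le\rho\le1.$$
The number $v(\beta)=v_{\lceil\beta\rceil}(\beta)$ is the constant $\operatorname{val}(P_\beta)$ of [LS], and $V_k(0)=v(k)$. For $k=2$ the second problem is an asymmetric form of the control problem of Fuller (1961).

Set
$$A_k(\beta,\rho)=v_k(\beta)+V_k(\rho)-V_k(0),\qquad\rho_{k,\varepsilon}(\beta)=\varepsilon^{2(k-\beta)/(2k+1)},$$
$$A_\varepsilon(\beta)=A_k\big(\beta,\rho_{k,\varepsilon}(\beta)\big)\quad\text{with }k=\lceil\beta\rceil .$$

Fix any $0<\beta_*<\beta^*<\infty$ and $0<L_*\le L^*<\infty$. Write $\ell=\ln(1/\varepsilon)$ and
$$d_\beta^2=\max\Big\{1,\ p\Big(\frac2{2\beta+1}-\frac2{2\beta^*+1}\Big)\ell\Big\},$$
$$\varphi(\beta,L)=L^{\frac1{2\beta+1}}(\varepsilon d_\beta)^{\frac{2\beta}{2\beta+1}},\qquad s(\beta)=\varepsilon^{\frac{2\beta}{2\beta+1}}.$$
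The accuracy in Theorem 3.3 of [LS] is $v(\beta)\varphi(\beta,L)$.

Let $D_\varepsilon\to\infty$ with $D^2_\varepsilon=o(\ell)$, and put $\mathcal B_\varepsilon=\{\beta\in[\beta_*,\beta^*]:d_\beta\ge D_\varepsilon\}$. This set omits only an interval of length $O(D_\varepsilon^2/\ell)$ at $\beta^*$.

**Theorem 3.1.** *There are an estimator $\hat T_\varepsilon$ and a constant $C$ such that, for small $\varepsilon$ and all $\beta\in[\beta_*,\beta^*]$, $L\in[L_*,L^*]$,*
$$\sup_{f\in\Sigma(\beta,L)}\mathcal R(\hat T_\varepsilon,f)\le C\varphi(\beta,L).$$
*Moreover, uniformly in $\beta\in\mathcal B_\varepsilon$ and $L\in[L_*,L^*]$,*
$$\sup_{f\in\Sigma(\beta,L)}\mathcal R(\hat T_\varepsilon,f)\le(A_\varepsilon(\beta)+o(1))\,\varphi(\beta,L).$$

The matching lower bound applies to every estimator that is nearly rate optimal on the smoothest class.

**Theorem 3.2.** *Let $0<M\le\infty$, and suppose that*
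$$\sup_{f\in\Sigma_M(\beta^*,L_*)}\mathcal R(T_\varepsilon,f)\le s(\beta^*)\,e^{o(D_\varepsilon^2)} . \tag{3.1}$$
*Then for all fixed $\beta\in[\beta_*,\beta^*)$ and $L\in[L_*,L^*]$, with $k=\lceil\beta\rceil$,*
$$\sup_{f\in\Sigma_M(\beta,L)}\mathcal R(T_\varepsilon,f)\ge\Big(A_k\big(\beta,\min\{1,M/L\}\rho_{k,\varepsilon}(\beta)\big)-o(1)\Big)\varphi(\beta,L).$$
*If $M\ge L^*$, the constant equals $A_\varepsilon(\beta)$ and the bound is uniform in $\beta\in\mathcal B_\varepsilon$ and $L\in[L_*,L^*]$.*

Next we compare $A_\varepsilon$ with $v$.

**Theorem 3.3.** *The function $V_k$ is continuous, concave and nondecreasing. Furthermore:*

(i) *$V_k$ is constant if $k$ is odd;*

(ii) *$V_2(\rho)>\big(1+0.08\min\{\rho,1/2\}\big)\,v(2)$ for $\rho>0$;*

(iii) *$V_k(1)=2^{1/(2k+1)}\lim_{\beta\downarrow k}v(\beta)$.*

**Corollary 3.1.** (i) *For fixed $\beta\in[\beta_*,\beta^*)$, the exact adaptive constant on $\Sigma(\beta,L)$ is $v(\beta)$ if $\beta$ is not an even integer, and $V_\beta(1)$ if it is. No bound on lower derivatives is needed.*

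(ii) *The conjecture of [LS] is false. Let $\beta_*\le2<\beta^*$ and $M>0$. Suppose the maximal risk of $T_\varepsilon$ on $\Sigma_M(\beta^*,L_*)$ is at most $s(\beta^*)$ times a power of $\ell$. Then*
$$\liminf_{\varepsilon\to0}\ \sup_{f\in\Sigma_M(2,L)}\frac{\mathcal R(T_\varepsilon,f)}{v(2)\varphi(2,L)}>1+0.08\min\{M/L,\,1/2\}.$$

*Proof.* For fixed $\beta$, the number $\rho_{k,\varepsilon}(\beta)$ tends to 0 if $\beta<k$ and equals 1 if $\beta=k$. Apply the three theorems with $D_\varepsilon=\ell^{1/4}$. □

*Remark 3.1.* Part (ii) rules out the extension of Theorem 3.3 of [LS] whenever $\beta_*\le2<\beta^*$. Taking $\beta_*=2$, it also rules out the extension of their Theorem 3.1. The transition is described by $A_\varepsilon(2-\tau/\ell)\to V_2(e^{-2\tau/5})$ for $\tau\ge0$.

*Remark 3.2.* By parts (i) and (iii) of Theorem 3.3, the function $v$ itself jumps at every odd integer. Continuity in $\beta$, as stated in Lemma 3.1(v) of [LS], therefore fails at $\beta=1$. For this reason we treat each interval $[k-1,k]$ separately.

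### 3.1. The extremal problems. Proof of Theorem 3.3

In the next two lemmas $k$ is fixed and $\beta\in[k-1,k]$ is positive.

**Lemma 3.1.** *If $[g]_{k,\beta}\le1$, then $g=P+R$, where $P$ is a polynomial of degree less than $k$ and $|R(t)|\le|t|^\beta$.*

*If $\beta_m\to\beta$, $[g_m]_{k,\beta_m}\le1$, and $(g_m)$ is bounded in $L_2[-1,1]$, then a subsequence converges locally uniformly to some $g$ with $[g]_{k,\beta}\le1$.*

*Proof.* Take for $P$ the Taylor polynomial at 0. If $\beta=k-1$, use any point of the essential range of $g^{(k-1)}$ in place of $g^{(k-1)}(0)$. Then $|R^{(k-1)}(t)|\le|t|^{\beta-k+1}$ a.e., and integration gives the first claim.

Write $g_m=P_m+R_m$ in this way. The $R_m$ are locally bounded and locally equicontinuous. Hence the $P_m$ are bounded in a finite-dimensional space, and a subsequence of $(g_m)$ converges locally uniformly. Its derivatives of order $k-1$ are locally bounded, so they converge weakly-\* on compact sets. For each $y\neq0$, the inequality $|g_m^{(k-1)}(\cdot+y)-g_m^{(k-1)}|\le|y|^{\beta_m-k+1}$ passes to the limit. □

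Put $e_l(t)=t^l/l!$ and $m_l(K)=\int Ke_l$. A *$k$-kernel* is a compactly supported $K\in L_2$ with $m_0(K)=1$ and $m_l(K)=0$ for $1\le l<k$. For such $K$ define
$$B_k(\beta,K)=\sup_{[g]_{k,\beta}\le1}\Big|\int Kg-g(0)\Big|,\qquad\Gamma_k(\beta,\rho,K)=B_k(\beta,K)+\rho|m_k(K)|+\|K\| .$$
In the supremum $g$ may be replaced by its remainder $R$. So Lemma 3.1 shows that $B_k$ is finite and upper semicontinuous in $\beta$.

Call $(\beta,\rho)$ a *limit pair* if $(k-\beta)\rho=0$. For a limit pair,
$$A_k(\beta,\rho)=\sup\{g(0):\|g\|\le1,\ g\in G\},\qquad G=\{g:[g-ae_k]_{k,\beta}\le1\text{ for some }|a|\le\rho\}.$$

**Lemma 3.2.** *Let $(\beta,\rho)$ be a limit pair.*

(i) *$A_k(\beta,\rho)=\inf_K\Gamma_k(\beta,\rho,K)$, the infimum being over $k$-kernels.*

(ii) *For each $\delta>0$ there are $g\in C_c^\infty$ and $a$, with $a=0$ or $|a|<\rho$, such that $\|g\|<1$, $[g-ae_k]_{k,\beta}<1$ and $g(0)>A_k(\beta,\rho)-\delta$.*

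*In addition, $v_k$, $V_k$ and $A_k$ are positive and continuous on their domains.*

*Proof.* (i) For any $k$-kernel,
$$\sup_{g\in G}\Big(g(0)-\int Kg\Big)=B_k(\beta,K)+\rho|m_k(K)|. \tag{3.2}$$
This gives $A_k\le\Gamma_k$.

For $S\ge1$ let $A^S$ be the supremum of $g(0)$ over $g\in G$ with $\int_{-S}^Sg^2\le1$. By Lemma 3.1, applied to the functions $g-ae_k$, the number $A^S$ is finite and decreases to $A_k(\beta,\rho)$ as $S\to\infty$.

In $L_2[-S,S]\times\mathbb R$, the convex set $\{(g,g(0)):g\in G\}$ does not meet the open convex set $\{(u,y):\|u\|<1,\ y>A^S\}$. Hence there is $(K,\lambda)\ne0$ with
$$\lambda g(0)-\int Kg\le\lambda y-\int Ku$$
for all such $g,u,y$. Letting $y\to\infty$ shows that $\lambda\ge0$. If $\lambda=0$, the choice $g=0$ forces $K=0$. So we may take $\lambda=1$, and then $g(0)-\int Kg\le A^S-\|K\|$ on $G$.

Since $G$ contains all polynomials of degree less than $k$, the function $K$ is a $k$-kernel. By (3.2), $\Gamma_k(\beta,\rho,K)\le A^S$.

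(ii) Take a nearly extremal $g$ and convolve it with a narrow probability density from $C_c^\infty$. This preserves the constraints and changes $g(0)$ arbitrarily little. All derivatives of the new $g$ tend to zero at infinity, because the old one is in $L_2$.

Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and $\chi=1$ near 0, and put $w=(1-\chi(\cdot/S))g$. Then
$$[w]_{k,\beta}\le2\sup|w^{(k-1)}|+\sup|w^{(k)}|\to0,\qquad S\to\infty .$$
It remains to multiply $g-w$ and $a$ by a constant slightly less than 1.

Positivity is seen by testing with a small bump. By (i), $v_k$ and $V_k$ are upper semicontinuous. Convex combinations of feasible pairs $(g,a)$ show that $V_k$ is concave, hence also lower semicontinuous on $[0,1]$.

For $g\in C_c^\infty$, the function $\beta\mapsto[g]_{k,\beta}$ is finite and is a supremum of continuous convex functions. It is therefore continuous, including at the endpoints. Now (ii) shows that $v_k$ is lower semicontinuous. □

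*Proof of Theorem 3.3.* Monotonicity is clear. Concavity and continuity have just been shown.

(i) Let $k$ be odd. If $g$ is feasible with the constant $a$, then $g(-t)$ is feasible with $-a$. Their average is feasible with $a=0$ and has the same value at 0.

(ii) Let $K(u)=\frac34(1-u^2)_+$ and $h^5=15/4$. By Lemma 3.2(i) and Taylor's formula,
$$v(2)\le\frac12\int u^2K_h(u)\,du+\|K_h\|=\frac{h^2}{10}+\sqrt{\frac3{5h}}=\frac{h^2}2 .$$
Thus $v(2)^5\le225/512$.

Now consider the $C^1$ function
$$g(t)=\begin{cases}1-\frac34t^2,&|t|\le1/\sqrt3,\\[2pt] \frac14\big(4/\sqrt3-|t|\big)_+^2,&|t|>1/\sqrt3 .\end{cases}$$
Its second derivative takes the values $-\frac32$, $\frac12$ and $0$, so $|g''+\frac12|\le1$. Also
$$\|g\|^2=\frac2{\sqrt3}\Big(\frac{203}{240}+\frac{81}{240}\Big)=\frac{71}{30\sqrt3}.$$
With $\lambda^5=\|g\|^{-2}$, the function $\lambda^2g(t/\lambda)$ has norm 1 and obeys the same constraint. Hence $V_2(1/2)^5\ge\|g\|^{-4}=2700/5041$, and
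$$\Big(\frac{V_2(1/2)}{v(2)}\Big)^5\ge\frac{6144}{5041}>1.218>1.04^5 .$$
Concavity and monotonicity give (ii).

(iii) If $g\in L_2$ and $|g^{(k)}-a|\le1$, then $|a|\le1$, since otherwise $|g(t)|\to\infty$. The constraint in $V_k(1)$ therefore says just that $[g]_{k+1,k}\le2$. The rescaling $g\mapsto\lambda^{1/2}g(\lambda\,\cdot)$ gives $V_k(1)=2^{1/(2k+1)}v_{k+1}(k)$. Finally, $v_{k+1}$ is continuous at $k$. □

### 3.2. Estimation procedure

Put $n=\lceil\beta^*\rceil-1$ and $h(\beta,L)=(\varepsilon d_\beta/L)^{2/(2\beta+1)}$. With $h=h(\beta,L)$ we have
$$\varphi(\beta,L)=Lh^\beta=\varepsilon d_\beta/\sqrt h .$$

*The starting point.* Fix an $(n+1)$-kernel $Q_0$ supported in $[-1,1]$, and let $C_1=L^*\int|Q_0|$. For each $\beta'\in[\beta_*,\beta^*]$ of the form $\beta_*+m/\ell$, $m=0,1,\dots$, compute the kernel estimator with kernel $Q_0$ and bandwidth $h(\beta',1)$. Take the interval centred at this estimator with half-length $(C_1+2\|Q_0\|)\varphi(\beta',1)$. Project 0 successively on these intervals in order of decreasing $\beta'$, and call the result $x_0$.

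*The kernels.* Fix $\delta\in(0,1)$. For $\lceil\beta_*\rceil\le k\le n+1$ let $\mathcal I_k=[k-1,k]\cap[\beta_*,\beta^*]$. The sets
$$\{(\beta,\rho)\in\mathcal I_k\times[0,1]:\ \Gamma_k(\beta,\rho,K)<A_k(\beta,\rho)+\delta\},$$
indexed by $k$-kernels $K$, are relatively open. By Lemma 3.2 they cover the compact set of limit pairs. Choose a finite subcover, indexed by $\mathcal K_k$.

Outside its union, $(k-\beta)\rho$ is bounded away from zero. On the other hand, $(k-\beta)\rho_{k,\varepsilon}(\beta)=O(1/\ell)$. So for small $\varepsilon$ and every $\beta\in\mathcal I_k$, some $K\in\mathcal K_k$ satisfies
$$\Gamma_k(\beta,\rho_{k,\varepsilon}(\beta),K)\le A_k(\beta,\rho_{k,\varepsilon}(\beta))+\delta. \tag{3.3}$$

*The derivatives.* A kernel from $\mathcal K_k$ may have unbounded bias on smoother classes. This is the obstacle pointed out in [LS], and we remove it by a correction on a much larger scale.

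Let $0<\gamma<1/(2n+3)$ be small, depending on $\delta$ and the sets $\mathcal K_k$. Take an $(n+1)$-kernel $Q\in C_c^\infty(-1,1)$ with $\int|Q|\le1+\gamma$. To obtain one, start from a very narrow smooth probability density. Then cancel its small moments of orders $1,\dots,n$ by fixed functions in $C_c^\infty(-1,1)$ that are biorthogonal to $e_0,\dots,e_n$.

With $H=\varepsilon^\gamma$, estimate $f^{(l)}(t_0)$ by
$$Y_l=(-1)^lH^{-l-1}\int Q^{(l)}\Big(\frac{t-t_0}H\Big)dX(t).$$

*The grid.* In each $\mathcal I_k$ take the grid of step $\gamma/\ell$ starting at the left endpoint, and keep the points that lie in $\mathcal B_\varepsilon$. For $L$ take the values $L_*(1+\gamma)^m\le(1+\gamma)L^*$, $m\ge0$. List the resulting triples $(k_j,\beta_j,L_j)$, $j=1,\dots,J$, so that $\beta_j$ is nonincreasing.

Write $d_j,h_j,\varphi_j$ for the corresponding values of $d_\beta,h,\varphi$. Put $\rho_j=\rho_{k_j,\varepsilon}(\beta_j)$ and $A^{(j)}=A_{k_j}(\beta_j,\rho_j)$. Choose $K^{(j)}\in\mathcal K_{k_j}$ by (3.3), and define
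$$T_j=\int K^{(j)}_{h_j}(t-t_0)\,dX(t)-\sum_{l=k_j}^nm_l(K^{(j)})\,h_j^l\,Y_l,$$
$$U_j=\int Q_{u_j}(t-t_0)\,dX(t),\qquad u_j=\varepsilon^{2/(2\beta_j+1)}.$$

Let $I_j$ be the smallest interval containing $U_j$ and the points $T_j\pm(\|K^{(j)}\|+3\delta)\varphi_j$. The estimator is $\hat T_\varepsilon=x_J$, obtained by successive projection from $x_0$. At the end we let $\delta\to0$ slowly.

### 3.3. Proof of Theorem 3.1

Unless stated otherwise, constants may depend on $\delta$ and $\gamma$. They never depend on $\varepsilon$, $j$, $\beta$, $L$ or $f$. The terms $o(1)$ are uniform in $j$, $\beta$, $L$ and $f$.

**Lemma 3.3.** *If $\gamma$ is small enough, then for small $\varepsilon$ and all $j$ the following hold.*

(a) *The standard deviation of $T_j$ is at most $(\|K^{(j)}\|+\delta)\varphi_j/d_j$.*

(b) *If $f\in C^{k_j-1}[0,1]$ and $[f]_{k_j,\beta_j}\le L_j$, then $|E_fT_j-\theta|\le(A^{(j)}-\|K^{(j)}\|+2\delta)\varphi_j$.*

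(c) *If $f\in\Sigma(\beta,L^*)$ with $\beta_j\le\beta\le\beta^*$, then $|E_fT_j-\theta|\le C\varphi_jH^{\beta-\beta_j}$.*

*Proof.* Write $k,h,K$ for $k_j,h_j,K^{(j)}$. For small $\varepsilon$ we have $h/H\le\varepsilon^{2/(2k+1)-2\gamma}\to0$. By the weighted arithmetic-geometric mean inequality,
$$(h/H)^{k-\beta_j}\le\rho_j^{1-(2k+1)\gamma}\le\rho_j+(2k+1)\gamma. \tag{3.4}$$

(a) The first term of $T_j$ has standard deviation $\|K\|\varepsilon/\sqrt h=\|K\|\varphi_j/d_j$. That of $h^lY_l$ is $C(h/H)^l\varepsilon/\sqrt H=o(\varepsilon/\sqrt h)$.

(b) By rescaling, the bias of the first term is at most $B_k(\beta_j,K)\varphi_j$. For $l\ge k$ put
$$q_l(\beta)=\sup\Big\{\Big|\int Q^{(l)}g\Big|:\ [g]_{k,\beta}\le1\Big\}.$$
The function $Q^{(l)}$ annihilates polynomials of degree less than $k$. So by Lemma 3.1, $q_l$ is bounded and upper semicontinuous. Rescaling again,
$$h^l|E_fY_l|\le\varphi_j\,(h/H)^{l-\beta_j}q_l(\beta_j). \tag{3.5}$$
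For $l>k$ this is $o(\varphi_j)$.

For $l=k$, integration by parts gives $q_k(k)\le\int|Q|\le1+\gamma$. Hence $q_k\le1+2\gamma$ on a fixed left neighbourhood of $k$. Outside that neighbourhood, (3.5) is again $o(\varphi_j)$. By (3.4), the total bias is at most
$$\varphi_j\Big(B_k(\beta_j,K)+|m_k(K)|(1+2\gamma)\big(\rho_j+(2k+1)\gamma\big)+o(1)\Big).$$
There are finitely many kernels, and they were chosen before $\gamma$. Thus (3.3) gives (b) for small $\gamma$.

(c) If $f$ is a polynomial of degree at most $n$, then $E_fY_l=f^{(l)}(t_0)$, and $T_j$ is unbiased. We may therefore subtract the Taylor polynomial and assume that $|f(t)|\le L^*|t-t_0|^\beta$. Since $h\le H$ and $\beta_j\le\min\{\beta,k\}$, the bias is at most
$$C\big(h^\beta+(h/H)^kH^\beta\big)\le2C(h/H)^{\beta_j}H^\beta\le C'\varphi_jH^{\beta-\beta_j}.\qquad\square$$

We shall use the following direct consequences of the definitions:
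$$\varphi(\beta,L)\asymp d_\beta^{\frac{2\beta}{2\beta+1}}s(\beta),\qquad s(\beta)\le s(\beta^*)e^{d_\beta^2/(2p)},\qquad|d_\beta^2-d_{\beta'}^2|\le4p\ell|\beta-\beta'|. \tag{3.6}$$
The middle relation is an equality when $d_\beta>1$. By (2.1) and (3.6), for any $c>0$,
$$\frac{\varphi(\beta,L)}{d_\beta}\,\big\|(|\zeta|-(1+c)d_\beta)_+\big\|_p\le Cs(\beta^*)e^{-cd_\beta^2/p}. \tag{3.7}$$
Also, $d_\beta^2$ is at least a positive constant times $(\beta^*-\beta)\ell$. So the sum of (3.7) over a grid with step of order $1/\ell$ is $O(s(\beta^*))$. It is $o(s(\beta^*))$ if the grid lies in $\mathcal B_\varepsilon$.

Now let $f\in\Sigma(\beta,L)$.

*Step 1: the starting point.* Consider the intervals used to define $x_0$. For $\beta'\le\beta$, the centre has bias at most $C_1\varphi(\beta',1)$ and standard deviation $\|Q_0\|\varphi(\beta',1)/d_{\beta'}$. By (3.7) with $c=1$, the $L_p$ norms of the distances from $\theta$ to these intervals sum to $O(s(\beta^*))$.

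The largest grid point $\beta'\le\beta$ has $\varphi(\beta',1)=O(\varphi(\beta,L))$. After projection on its interval, the error therefore has $L_p$ norm $O(\varphi(\beta,L))$. Lemma 2.1 gives
$$\|x_0-\theta\|_p\le C_0\varphi(\beta,L), \tag{3.8}$$
with $C_0$ independent of $\delta$ and $\gamma$.

*Step 2: the intervals of rougher classes.* We claim that
$$\sum_{j:\,\beta_j\le\beta}\|\operatorname{dist}(\theta,I_j)\|_p=o(\varphi(\beta,L)). \tag{3.9}$$
Choose $\Lambda\ge1$ so that $Ce^{-\gamma\Lambda}\le\delta$, with $C$ from Lemma 3.3(c).

If $\beta-\beta_j>\Lambda/\ell$, the bias of $T_j$ is at most $\delta\varphi_j$. Lemma 3.3(a) then gives
$$\|\operatorname{dist}(\theta,I_j)\|_p\le\frac{\varphi_j}{d_j}\Big\|\big((\|K^{(j)}\|+\delta)|\zeta|-(\|K^{(j)}\|+2\delta)d_j\big)_+\Big\|_p .$$
By (3.7) with $c=\delta/(\max_j\|K^{(j)}\|+\delta)$, these terms sum to $o(s(\beta^*))$.

The number of indices with $0\le\beta-\beta_j\le\Lambda/\ell$ is bounded. For each of them $\operatorname{dist}(\theta,I_j)\le|U_j-\theta|$, and
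$$\|U_j-\theta\|_p\le C\big(u_j^\beta+\varepsilon/\sqrt{u_j}\big)\le2Cs(\beta_j)\le C's(\beta). \tag{3.10}$$
If such an index exists, then $d_\beta^2\ge D_\varepsilon^2-4p\Lambda$, and so $s(\beta)=o(\varphi(\beta,L))$. This proves (3.9).

*Step 3: conclusion.* If $\beta\notin\mathcal B_\varepsilon$, then all $\beta_j$ are less than $\beta$. By Lemma 2.1 with $i=0$, together with (3.8) and (3.9), the risk is at most $(C_0+1)\varphi(\beta,L)$ for small $\varepsilon$.

If $\beta\in\mathcal B_\varepsilon$, choose $i$ with
$$k_i=\lceil\beta\rceil,\qquad\beta-\gamma/\ell\le\beta_i\le\beta,\qquad L\le L_i\le(1+\gamma)L .$$
Since $|t-s|\le1$ on $[0,1]$, we have $[f]_{k_i,\beta_i}\le L_i$. As $x_i\in I_i$, Lemma 3.3(a), (b) and (3.10) give
$$\|x_i-\theta\|_p\le\|U_i-\theta\|_p+\|T_i-\theta\|_p+(\|K^{(i)}\|+3\delta)\varphi_i\le(A^{(i)}+5\delta+o(1))\varphi_i .$$

Here $\varphi_i\le(1+C\gamma)\varphi(\beta,L)$, with $C$ independent of $\delta$ and $\gamma$. Also $|\rho_i-\rho_{k_i,\varepsilon}(\beta)|\le\gamma$. By uniform continuity of $A_{k_i}$, it follows that $A^{(i)}\le A_\varepsilon(\beta)+\delta$ for small $\gamma$.

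All $j>i$ have $\beta_j\le\beta$. So Lemma 2.1 and (3.9) yield
$$\mathcal R(\hat T_\varepsilon,f)\le(A_\varepsilon(\beta)+7\delta)\,\varphi(\beta,L)$$
for a suitable $\gamma=\gamma(\delta)$ and all $\varepsilon\le\varepsilon(\delta)$.

Finally let $\delta=\delta_\varepsilon\to0$ so slowly that $\varepsilon\le\varepsilon(\delta_\varepsilon)$. Both assertions follow. □

### 3.4. Proof of Theorem 3.2

Take any sequence of triples $(\varepsilon,\beta,L)$ with $\varepsilon\to0$ and $\beta\in\mathcal B_\varepsilon$. Assume that $\beta$ is constant along it or that $M\ge L^*$. It suffices to prove the bound along a subsequence. We may thus assume that $k=\lceil\beta\rceil$ is constant and
$$\beta\to\bar\beta,\qquad\min\{1,M/L\}\rho_{k,\varepsilon}(\beta)\to\bar\rho .$$
Then $(\bar\beta,\bar\rho)$ is a limit pair.

Take $g$ and $a$ from Lemma 3.2(ii) for this pair, with $\delta$ so small that $g(0)>0$. With $h=h(\beta,L)$, define
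$$f_0(t)=-aLh^{\beta-k}e_k(t-t_0),\qquad f_1(t)=f_0(t)+Lh^\beta g\Big(\frac{t-t_0}h\Big).$$
We check that eventually $f_0\in\Sigma_M(\beta^*,L_*)$ and $f_1\in\Sigma_M(\beta,L)$.

*The case $a=0$.* Here $f_0=0$, and $[f_1]_{k,\beta}\le L[g]_{k,\beta}<L$ by continuity in $\beta$. The derivatives of $f_1$ of orders $l\le k-1$ tend uniformly to zero, except possibly when $l=k-1=\bar\beta$. In that case $\beta$ is not constant, so $M\ge L^*$. Since $g$ has compact support, $\sup|f_1^{(k-1)}|\le L[g]_{k,k-1}\le M$.

*The case $a\ne0$.* Here $\bar\rho>0$, so $(k-\beta)\ell$ is bounded and $\bar\beta=k$. Since $\ln h=-2\ell/(2k+1)+O(\ln\ell)$, we get $h^{k-\beta}/\rho_{k,\varepsilon}(\beta)\to1$. Therefore $z=|a|Lh^{\beta-k}$ satisfies
$$z/\min\{L,M\}\to|a|/\bar\rho<1. \tag{3.11}$$

Next, $d_\beta\to\infty$ means that $(\beta^*-\beta)\ell\to\infty$, and this forces $k<\beta^*$. Thus $f_0$ is a polynomial of degree at most $n$, all of whose derivatives are bounded by $z$ on $[0,1]$. It belongs to $\Sigma_M(\beta^*,L_*)$. The derivatives of $f_1-f_0$ of orders less than $k$ tend to zero, so $f_1$ obeys the bounds by $M$.

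For $s\ne t$ in $[0,1]$ put $x=|t-s|/h$. Then
$$\frac{|f_1^{(k-1)}(t)-f_1^{(k-1)}(s)|}{L|t-s|^{\beta-k+1}}\le\min\Big\{x^{k-\beta}[g-ae_k]_{k,k},\ \ \frac zL+\frac{2\sup|g^{(k-1)}|}{x^{\beta-k+1}}\Big\}.$$
The first bound comes from $f_1(t)=Lh^\beta(g-ae_k)((t-t_0)/h)$. The second comes from treating $f_0$ and the bump separately.

By (3.11), the second bound is eventually below 1 for all $x\ge S$, where $S$ is a large constant. The first is eventually below 1 for all $x\le S$, because $S^{k-\beta}\to1$. Hence $f_1\in\Sigma_M(\beta,L)$.

In both cases $\|f_1-f_0\|\le\|g\|\,\varepsilon d_\beta$ with $\|g\|<1$, and $f_1(t_0)-f_0(t_0)=g(0)\varphi(\beta,L)$. By (3.1) and (3.6),
$$\Big(\frac{\mathcal R(T_\varepsilon,f_0)}{g(0)\varphi(\beta,L)}\Big)^p\le e^{-(1-o(1))d_\beta^2/2}.$$
Lemma 5.2 below gives $\mathcal R(T_\varepsilon,f_1)\ge(1-o(1))g(0)\varphi(\beta,L)$. Since $g(0)>A_k(\bar\beta,\bar\rho)-\delta$ with $\delta$ arbitrary, and $A_k$ is continuous, the theorem follows. □

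## 4. Further Developments

### 4.1. Unbounded range of smoothness

Apply Theorem 3.1 with both ranges equal to $[1/N,N]$, and let $N\to\infty$ slowly. This gives one estimator such that, for all fixed $\beta,L>0$,
$$\sup_{f\in\Sigma(\beta,L)}\mathcal R(\hat T_\varepsilon,f)\le(A(\beta)+o(1))\,L^{\frac1{2\beta+1}}\Big(\frac{2p\,\varepsilon^2\ln(1/\varepsilon)}{2\beta+1}\Big)^{\frac\beta{2\beta+1}}.$$
Here $A(\beta)$ is the constant of Corollary 3.1(i). Theorem 3.2, with $\beta^*$ arbitrarily large, shows that this bound is optimal among estimators that attain the minimax rate up to logarithms on every Hölder class.

### 4.2. One kernel suffices

Take any $(n+1)$-kernel, with $h_\varepsilon=\varepsilon^{2/(2\beta_*+1)}$ and $h^*_\varepsilon=\varepsilon^{2/(2\beta^*+1)}$. Apply the rule (2.4) with $x_J=\hat T_\varepsilon$. By (5.1) below with $h=\varepsilon^{2/(2\beta+1)}$, the risk on $\Sigma(\beta,L)$ increases by at most $O(s(\beta))$. Hence Theorem 3.1 also holds for an estimator with this fixed kernel and a data-driven bandwidth.

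### 4.3. Remaining questions

At $k=4,6,\dots$ the exact constant is $V_k(1)$, but we have not determined whether it is strictly larger than $v(k)$. Also, the compactness arguments give no rate for the terms $o(1)$, and we make no claim about performance at moderate noise levels.

## 5. Proofs

### 5.1. Proof of Theorem 2.1

For a general $K\in L_2$, the path $h\mapsto\tilde f_h$ need not be continuous. The next lemma replaces the intermediate value theorem.

**Lemma 5.1.** *Almost surely, the closure of $\{\tilde f_h:h\in\mathcal S\}$ is an interval. For each fixed $h\in[h_\varepsilon,h^*_\varepsilon]$, the rule (2.4) satisfies almost surely*
$$|\tilde f_{\hat h}-\theta|\le\sigma(h_\varepsilon^*)+\max\{|x_J-\theta|,\ |\tilde f_h-\theta|\}. \tag{5.1}$$

*Proof.* Let $Z_m(h)$ be the conditional expectation of $\tilde f_h$ given the first $m$ coefficients of the noise in an orthonormal basis. It is continuous in $h$. The process $\tilde f_h-Z_m(h)$ is independent of these coefficients. Its variance is at most some $\nu_m\to0$, uniformly in $h$, because $\{K_h:h_\varepsilon\le h\le h_\varepsilon^*\}$ is compact in $L_2$.

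If the closure is not an interval, then for some $h',h''\in\mathcal S$ and rational $y$ and $w>0$ the following event occurs:
$$\Omega=\{\tilde f_{h'}\le y-w,\ \ \tilde f_{h''}\ge y+w,\ \ |\tilde f_h-y|\ge w\text{ for all }h\in\mathcal S\}.$$
Let $\Omega_m=\{Z_m(h')<y<Z_m(h'')\}$. Chebyshev's inequality gives $P(\Omega\setminus\Omega_m)\le2\nu_m/w^2$.

On $\Omega_m$ there is a first $h\in\mathcal S$ with $|Z_m(h)-y|<w/2$. It depends only on the first $m$ coefficients, and on $\Omega$ it satisfies $|\tilde f_h-Z_m(h)|\ge w/2$. Conditioning gives $P(\Omega\cap\Omega_m)\le4\nu_m/w^2$. Hence $P(\Omega)=0$, which proves the first claim.

By (2.4), $\tilde f_{\hat h}$ is within $\sigma(h_\varepsilon^*)$ of the projection of $x_J$ on this interval. Any fixed $\tilde f_h$ lies in the interval almost surely, since it is an almost sure limit along a sequence from $\mathcal S$. Lemma 2.1 now gives (5.1). □

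Fix $N$ and $\delta$, and let $D_\varepsilon^2\ge p$. Constants below depend only on $N,\delta,K,p$. For $\lambda\ge1$ we have $d(h/\lambda)^2\le d(h)^2+p\ln\lambda\le\lambda d(h)^2$, and therefore
$$\psi(h/\lambda)\le\lambda\psi(h). \tag{5.2}$$
Note also that $w_j\asymp\psi(h_j)$, and that $T_j$ has standard deviation $w_j/d(h_j)$.

Assume $R_N(f)<\infty$. Let $i$ minimize $\int\Delta_f(h_j\eta)\,|\mu_j|(d\eta)+w_j$ over $j$, and let $R$ be the minimum. By (2.3) and (5.2), $R\le(1+\delta)^2R_N(f)$. The mixture $\mu_i$ has total variation at least 1 and atoms in $[1/N,1]$. Hence
$$\Delta_f(h_i/N)\le R,\qquad\psi(h_i)\le CR. \tag{5.3}$$

Take a large constant $\Lambda$. Call an index $j\ge i$ *near* if $\psi(h_j)\le\Lambda R$, and *far* otherwise. The index $i$ is near.

*Near indices.* By (5.3), $U_j$ has bias at most $R$. Thus
$$\operatorname{dist}(\theta,I_j)\le|U_j-\theta|\le R+|U_j-E_fU_j|.$$
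The standard deviation of $U_j$ is $\sqrt N\sigma(h_j)\le\sqrt N\Lambda R/D_\varepsilon$. Since $\mathcal H$ is geometric and $\mathcal N$ is finite,
$$\sum_{j\text{ near}}\|U_j-E_fU_j\|_p\le CR/D_\varepsilon .$$

*Far indices.* If $\Lambda$ is large, (5.2) and (5.3) force $h_j\le h_i/N$. So the bias of $T_j$ is at most $2NR\le2N\psi(h_j)/\Lambda\le\delta w_j$. By (2.1) and the inequality $d(h_j)^2\ge p\ln(h_\varepsilon^*/h_j)$,
$$\|\operatorname{dist}(\theta,I_j)\|_p\le C\sigma(h_j)e^{-(1+\delta)^2d(h_j)^2/(2p)}\le C\sigma(h_\varepsilon^*)(h_j/h_\varepsilon^*)^\delta .$$
These terms sum to at most $C\sigma(h_\varepsilon^*)\le CR/D_\varepsilon$.

*The index $i$.* Since $x_i\in I_i$,
$$|x_i-\theta|\le\max\{|U_i-\theta|,\ |T_i-\theta|+(1+2\delta)w_i\}\le(1+2\delta)R+|U_i-E_fU_i|+|T_i-E_fT_i| .$$
The last two terms have $L_p$ norm at most $CR/D_\varepsilon$.

Lemma 2.1 now gives $|x_J-\theta|\le(1+2\delta)R+\Xi$, where $\Xi\ge0$ and $\|\Xi\|_p\le CR/D_\varepsilon$.

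Apply (5.1) with $h=\max\{h_\varepsilon,h_i/N\}$. This $\tilde f_h$ has bias at most $\max\{\Delta_f(h_\varepsilon),R\}$ and standard deviation at most $CR/D_\varepsilon$. We obtain
$$\mathcal R(\tilde f_{\hat h},f)\le\Big((1+2\delta)(1+\delta)^2+\frac{C(N,\delta)}{D_\varepsilon}\Big)R_N(f).$$

Finally take $N=N_\varepsilon\to\infty$ and $\delta=1/N_\varepsilon$, so slowly that $C(N,\delta)/D_\varepsilon\to0$. Since $R_N(f)$ is nonincreasing in $N$, the theorem follows. □

### 5.2. Proof of Theorem 2.2 and Corollary 2.1

We need a version of the two-point bound in Lemma 5.5 of [LS].

**Lemma 5.2.** *Fix $\lambda\in(0,1)$. Let $T,f_0,f_1,d$ depend on $\varepsilon$, with $d\to\infty$, and let $r=|f_1(t_0)-f_0(t_0)|>0$. Suppose that*
$$\|f_1-f_0\|\le\lambda\varepsilon d,\qquad(\mathcal R(T,f_0)/r)^p\le e^{-(1-o(1))d^2/2}.$$
*Then $\mathcal R(T,f_1)\ge(1-o(1))r$.*

*Proof.* Fix $\delta\in(0,1)$ and let $\Omega=\{|T-f_0(t_0)|\ge\delta r\}$. Markov's inequality gives $P_{f_0}(\Omega)\le\delta^{-p}e^{-(1-o(1))d^2/2}$.

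Under $P_{f_1}$, the variable $\ln(dP_{f_1}/dP_{f_0})$ has the law of $q^2/2+q\zeta$, where $q=\|f_1-f_0\|/\varepsilon\le\lambda d$. Splitting at the level $\lambda d^2/2$, we get
$$P_{f_1}(\Omega)\le e^{\lambda d^2/2}P_{f_0}(\Omega)+P\big(\zeta>(1-\lambda)d/2\big)\to0 .$$
Outside $\Omega$ we have $|T-f_1(t_0)|\ge(1-\delta)r$, and $\delta$ is arbitrary. □

*Proof of Theorem 2.2.* (i) Fix a mixture $\mu$ that nearly attains $\omega(b)$. Let $a$ be the maximum of 1 and its atoms. Dividing the atoms by $a$ gives a mixture $\mu'\in\mathcal M_N$ for some $N$.

Since $h/h^*_\varepsilon\to0$, eventually $ah\le h_\varepsilon^*$. Moreover $\psi(ah)\|K_{\mu'}\|\le\psi(h)\|K_\mu\|$. So for $f\in\mathcal F(h,b)$,
$$\frac{R_N(f)}{\psi(h)}\le\max\Big\{b(h_\varepsilon/h),\ \int b\,d|\mu|+\frac{\|K_\mu\|}{\|K\|}\Big\}. \tag{5.4}$$
Under either assumption, $b(h_\varepsilon/h)\le\omega(b)+o(1)$. Theorem 2.1 completes the proof.

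(ii) We may assume $\omega=\omega(b)>0$. Let $\mathcal E$ be the vector space of finitely supported signed measures on $\{b<\infty\}$. On $\mathcal E\times L_2(\mathbb R)$ consider the seminorm
$$(\mu,u)\mapsto\int b\,d|\mu|+\|u\|/\|K\| .$$
By the definition of $\omega$, it dominates the linear functional $(\mu,K_\mu)\mapsto\omega\int d\mu$ on the subspace $\{(\mu,K_\mu):\mu\in\mathcal E\}$.

Extend this functional by the Hahn–Banach theorem, and represent its restriction to $\{0\}\times L_2$ by a function $g$. Evaluating at $(\mu,K_\mu)=(\mu,0)+(0,K_\mu)$ for a point mass $\mu$ gives
$$\|g\|\le1/\|K\|,\qquad\Big|\int K_\eta g-\omega\Big|\le b(\eta)\quad\text{for all }\eta>0. \tag{5.5}$$

Fix $\lambda\in(0,1)$. Put $f_0=0$ and
$$f_1(t)=\lambda\psi(h)\,g\Big(\frac{t-t_0}h\Big)\quad(t\ne t_0),\qquad f_1(t_0)=\lambda\psi(h)\,\omega .$$
By (5.5) and the monotonicity of $b$, we have $f_1\in\mathcal F(h,b)$ and $\|f_1\|\le\lambda\varepsilon d(h)$. Also
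$$(\psi(h_\varepsilon^*)/\psi(h))^p\le(h/h^*_\varepsilon)^{p/2}=e^{-d(h)^2/2}.$$
Apply Lemma 5.2 and let $\lambda\uparrow1$. □

*Proof of Corollary 2.1.* The map $\eta\mapsto E_f\tilde f_\eta$ is continuous, so $f\in\mathcal F(h_f,b_c)$. For $b=b_c$ we have $a=1$ in the preceding proof. Thus (5.4) holds for all $h\in[h_\varepsilon,h^*_\varepsilon]$, and $c\le\omega(b_c)$. This gives the upper bound.

The zero function has $h_f=h_\varepsilon^*$. Every $f\in\mathcal F(h_\varepsilon,b_c)$ has $h_f\ge h_\varepsilon$, so $\psi(h_f)\le\psi(h_\varepsilon)$. Theorem 2.2(ii) with $h=h_\varepsilon$, applied to a nearly minimax estimator, gives the lower bound.

The point mass at 1 shows that $\omega(b_c)\le1+c$. Suppose equality holds. Then (5.5) at $\eta=1$ gives $\int Kg\ge1$, so $g=K/\|K\|^2$ by the Cauchy–Schwarz inequality. For this $g$, (5.5) is exactly (2.2).

Conversely, assume (2.2) and put $g=K/\|K\|^2$. For every mixture $\mu$ on $(0,1]$,
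$$1+c=\int\Big(1+c-\int K_\eta g\Big)\mu(d\eta)+\int K_\mu g\le c\int d|\mu|+\frac{\|K_\mu\|}{\|K\|}.$$
Hence $\omega(b_c)=1+c$. □
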